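\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\DOF}{{\rm DOF}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Degrees of Freedom Set the Learning Curve\\ of Stable Unrolled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom (DOF) of a trained denoiser have been observed to track its
generalization risk as the train sample size grows. This paper proves a link between
these three quantities for stable, that is nonexpansive, networks. Suppose such a network
has about $d$ degrees of freedom and risk of order $\sigma^2d$ at each of $N$ train
images, where $\sigma$ is the noise level. Then its test risk is at most
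$C\sigma^2d+(2d\log N)^CN^{-\min\{1,4/d\}}$. The bound holds for all stable networks at
once and for every distribution on the unit ball. It does not depend on depth, width,
weight sharing or the number of pixels, and no learning method has a better exponent.
The exponent $4/d$ is usually derived from a smooth data manifold. We assume none.
Instead we prove that the images a stable network denoises well are covered, up to
logarithms, by as few flat patches as a $d$-dimensional surface of bounded curvature.
\end{abstract}

\section{Introduction}

Clean images are scarce in many imaging tasks, so one wants to know how many of them a
restoration network needs. Unrolled networks \cite{gregor,npgd}, which alternate a learned
denoiser with a data consistency step, are a common choice in this setting. Mardani et
al.\ \cite{mardani} asked how their generalization risk depends on the architecture and on
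the train sample size. They proposed to study this through the DOF term of Stein's
unbiased risk estimator \cite{stein}, and approximated DOF for a fixed network under an
incoherence condition. In their experiments DOF rose with the sample size and settled at
the level of the risk, with and without weight sharing. The dependence on sample size was
left as an empirical finding.

Later theory has taken three routes. Bounds for unrolled networks
\cite{behboodi,shultzman} depend on the number or the norms of the weights. Bounds for all
Lipschitz maps \cite{luxburg,gottlieb} need a covering number of the data, and for firmly
nonexpansive denoisers consistency is known \cite{bredies}. The third route assumes
low-dimensional data. Klug and Heckel \cite{klug} treat a subspace. Yan, Lai and Liao
\cite{yan} obtain the rate $N^{-2/(d+2)}$ for denoising autoencoders on a $d$-dimensional
manifold. A $C^2$ manifold can itself be estimated from clean samples with squared error
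about $N^{-4/d}$ \cite{aamari}. The same exponent $4/d$ is the proposed explanation of
neural scaling laws in \cite{sharma,bahri}, where the network is modeled as a piecewise
linear interpolant on the manifold. Separately, the Jacobians of trained denoisers have
been observed to act like projections onto low-dimensional subspaces \cite{mohan}.

We show that for stable networks the exponent $4/d$ needs neither a manifold nor a model of
how the network interpolates. The number $d$ is the DOF of the network, measured on its own
train images.

\medskip\noindent\textbf{Contributions.}~The results concern Gaussian denoising in
arbitrary dimension.
\begin{itemize}
\item A structure theorem. The set of images at which a stable network has $d$ degrees of
freedom and small risk lies within about $\delta$ of about $\delta^{-d/2}$ flat discs of
dimension at most $d$ (Theorem 1).
\item A generalization bound with exponent $\min\{1,4/d\}$, uniform over all stable
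networks (Theorem 2). A covering of $d$-dimensional data by balls, combined with the
Lipschitz property, would give only the exponent $2/d$.
\item A lower bound with the same exponent for every learning method (Theorem 3), and an
example showing that Theorem 2 fails for every Lipschitz constant above one.
\end{itemize}

The count $\delta^{-d/2}$ goes back to the approximation of convex bodies by polytopes
\cite{dudley,bronshtein}, where one packs points together with their normal vectors. It is
also classical that a monotone map can have large values (in the sense of dimension) only on a
low-dimensional set \cite{alberti}. Our argument is a dimension-free and noisy counterpart
of these two facts, with Gaussian measure in place of volume. The passage from packing to
generalization uses a lemma of Alon, Hanneke, Holzman and Moran \cite{alon}.

Section 2 states the problem and Section 3 the results. Section 4 relates them to the
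observations of \cite{mardani}, and Section 5 concludes. Proofs are in the Appendix.

\medskip\noindent\textit{Notations.}~$\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and
Frobenius norms. $Z,Z_0,Z_1,\ldots$ are independent standard Gaussian vectors in $\RR^n$.
The letters $C,c$ denote positive absolute constants that may change from line to line.
Throughout, $1\le d\le D$ and $N\ge3$ are integers, and
\[
\Lambda:=2D\log N\ge 2 .
\]

\section{Preliminaries and Problem Statement}

An image $x$ is drawn from an unknown distribution $P$ on the unit ball of $\RR^n$, and
$y=x+\sigma Z$ is observed, with $\sigma>0$. A denoiser $h:\RR^n\to\RR^n$ has risk and
generalization risk
\[
R(x):=\EE\|h(x+\sigma Z)-x\|^2,\qquad \MSE(h):=\int R(x)\,P(dx).
\]
The train set consists of clean images $x_1,\ldots,x_N$ drawn independently from $P$. Noise
can be added to them at will, so the train risks $R(x_i)$ can be evaluated by simulation.
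The problem is to bound $\MSE(h)$ from what is seen at the train images, when $h$ depends on
them in an arbitrary way.

\subsection{Stable unrolled networks}

Call $h$ \emph{stable} if $\|h(y)-h(y')\|\le\|y-y'\|$ for all $y,y'$. This constraint is
often imposed to make iterative reconstruction converge \cite{pesquet,sinha}. Consider the
unrolled network with symmetric residual units,
\[
x^0=y,\qquad s^{t+1}=\alpha y+(1-\alpha)x^t,\qquad
x^{t+1}=s^{t+1}-W_t^{\top}{\rm ReLU}(W_ts^{t+1}).
\]
The case $\alpha=0$, $W_t=W$ is the one analyzed in \cite{mardani}. Each unit has a Jacobian
$I-W_t^\top D_tW_t$ with a binary diagonal mask $D_t$, so it is stable when the spectral norm
of $W_t$ is at most $\sqrt2$ \cite{meunier}. For $\alpha\in[0,1]$ the map $y\mapsto x^T$ is
then stable by induction. This holds with or without weight sharing, and with any number of
units per iteration. Stability is the only property of the network used below.

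\section{Risk Analysis}

\subsection{Degrees of freedom}

For a stable $h$, let $J_x:=\EE\,\nabla h(x+\sigma Z)$ be the mean end-to-end Jacobian, and put
\[
\DOF(x):=\tr(J_x),\qquad \DOF_2(x):=\tr(J_xJ_x^\top).
\]
These are two of the usual DOF of a linear smoother \cite{buja}. The first is the one used in
\cite{mardani}. We use the second, because in a general stable network negative
eigenvalues can cancel positive ones in the trace. Recall that $h$ is firmly nonexpansive if
$\|h(y)-h(y')\|^2\le\ip{h(y)-h(y')}{y-y'}$. Every proximal map of a convex function has this
property.

\medskip\noindent\textbf{Lemma 1.}~\textit{For a stable $h$, $\DOF_2(x)\le R(x)/\sigma^2$.
If $h$ is firmly nonexpansive, then also $\DOF_2(x)\le\DOF(x)$.}

\medskip
We say that $h$ \emph{fits} an image $x$ of the unit ball, at level $(d,D)$, if
\begin{equation}\label{eq:fit}
\DOF_2(x)\le d+\tfrac12\qquad\text{and}\qquad R(x)\le\sigma^2D .
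\end{equation}
By Lemma 1, the single condition $R(x)\le\sigma^2(d+\frac12)$ implies \eqref{eq:fit} with
$D=2d$. For a proximal map, $\DOF(x)\le d+\frac12$ implies the first condition in
\eqref{eq:fit}.

\subsubsection{Linear networks}

If $h(y)=Jy$, then $R(x)=\|(I-J)x\|^2+\sigma^2\|J\|_F^2$. When $\|J\|_F^2\le d+\frac12$, at
most $d$ singular values of $I-J$ are smaller than $1/(4d+4)$ (see Section 6.2). All fitted images thus lie
within $(4d+4)\sigma\sqrt D$ of one subspace of dimension at most $d$. This agrees with the
principal component description of linear networks in \cite{mardani}.

\subsubsection{Non-linear networks}

Now the subspace moves with the image, and we must control how fast it turns. Write the
normalized residual of the network as its mean plus a fluctuation,
\[
\frac{x+\sigma z-h(x+\sigma z)}{\sigma}=m_x+g_x(z),\qquad \EE\,g_x(Z)=0 .
\]
Thus $-\sigma m_x$ is the bias at $x$. The bias-variance decomposition reads
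\begin{equation}\label{eq:bv}
\|m_x\|^2+\EE\|g_x(Z)-Z\|^2=R(x)/\sigma^2 .
\end{equation}
The quantity that compares two images is
\[
b(x,x'):=\ip{x-x'}{m_x-m_{x'}} .
\]

\noindent\textbf{Lemma 2.}~\textit{Let $h$ be stable and let $x,x'$ lie in the unit ball.
\begin{itemize}
\item[(i)] $b(x,x')\ge\big(\sqrt{R(x)}-\sqrt{R(x')}\big)^2/(2\sigma)\ge0$.
\item[(ii)] The variable $\xi=\ip{x-x'}{g_x(Z)}$ satisfies
$\EE\,e^{-(\xi+b(x,x'))/\sigma}\le1$ and $\EE|\xi|\le2(b(x,x')+\sigma)$.
\item[(iii)] If $\DOF_2(x)\le d+\frac12$, there is a subspace $T_x$ of dimension at most $d$,
determined by $J_x$, such that
\[
\dist(x'-x,T_x)\le L\big(b(x,x')+\sigma+1/N\big),\qquad L:=64\,d\sqrt{\log N}.
\]
\end{itemize}}

By (iii), a group of fitted images with small mutual $b$ is nearly flat. To bound the
number of groups we build a Gaussian code. Each image gets a random codeword made of its own
residuals, and (ii) separates the codewords of images with large mutual $b$ by a hyperplane. The
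next lemma shows that every decoding region has large Gaussian measure, so that few of them can be
disjoint. Let $\mu_q$ be the law of $\sum_{j=0}^q2^{-j}Z_j$.

\medskip\noindent\textbf{Lemma 3.}~\textit{Let $h$ fit $x$. For $a\in\RR^n$ and an integer
$q\ge1$, set
\begin{equation}\label{eq:V}
V:=a+\sum_{j=0}^{q-1}2^{-j}g_x(Z_j)+2^{-q}Z_q .
\end{equation}
Let $\mathcal B=\{\|\Pi Z_q\|\le s\}$, where $s>0$ and $\Pi$ is an orthogonal projection,
possibly zero. If a Borel set $A$ has $\PP(V\in A\mid\mathcal B)\ge\frac12$, then}
\[
\mu_q(A)\ge\tfrac14\,\PP(\mathcal B)\exp\big(-5\|a\|^2-20qD-2\big).
\]

The resulting count is stated with auxiliary vectors $p_x$, which are needed in Section 3.2.

\medskip\noindent\textbf{Lemma 4.}~\textit{Let a stable $h$ fit every image of a set $S$ with
$|S|\le2N$. Let $(p_x)_{x\in S}$ satisfy $\|p_x\|\le1$ and $\ip{x-x'}{p_x-p_{x'}}\ge0$, and put
\[
\rho(x,x'):=b(x,x')+\|x-x'\|^2+\ip{x-x'}{p_x-p_{x'}} .
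\]
If $\delta\ge\max\{8\sigma\log(16N),1/N\}$, then $S$ splits into at most
$\Lambda^{CD}\min\{\delta,1\}^{-d/2}$ groups, in each of which all pairs have $\rho<\delta$.}

\medskip
Lemmas 2 and 4 give the non-linear version of the subspace found above.

\medskip\noindent\textbf{Theorem 1.}~\textit{Let $h$ be stable, and let $\mathcal M$ be the set of all
images that $h$ fits at level $(d,D)$. Let $\delta\in(0,1]$ satisfy
$\delta\ge C\sigma D\log(2D/\delta)$, and put $\Lambda_\delta=2D\log(3/\delta)$. There is a set
$\mathcal C\subset\mathcal M$ of at most $\Lambda_\delta^{CD}\delta^{-d/2}$ points such that
every image of $\mathcal M$ is within $\Lambda_\delta^{C}\delta$ of one of the discs}
\[
\{x+t:\ t\in T_x,\ \|t\|\le\sqrt\delta\},\qquad x\in\mathcal C .
\]

Up to the powers of $\Lambda_\delta$, these are the number, radius and error of the tangent
discs that approximate a $d$-dimensional sphere.

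\subsection{Generalization risk}

Theorem 1 describes one network. To treat all networks at once, we bound the size of a set on
which stable networks can realize every pattern of small and large risk. Averaging the biases
of those networks produces, by Lemma 2(i), a strictly monotone family of vectors. The next lemma
limits the size of such a family.

\medskip\noindent\textbf{Lemma 5.}~\textit{There is an absolute constant $C_0\ge1$ with the
following property. Let a stable $h$ fit every image of a set $S$ with $|S|\le2N$, and let
$\max\{C_0\sigma\sqrt D,1/N\}\le\epsilon\le1$. Suppose that vectors $p_x$ of norm at most one satisfy
$\ip{x-x'}{p_x-p_{x'}}\ge\epsilon$ for all distinct $x,x'\in S$. Then
$|S|\le\Lambda^{CD}\epsilon^{-d/2}$.}

\medskip
This leads to the main result.

\medskip\noindent\textbf{Theorem 2.}~\textit{Let $P$ be any distribution on the unit ball of
$\RR^n$. With probability at least $1-1/N$ over the train set, the following holds for all
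integers $1\le d\le D$ and all stable $h$. If $h$ fits all but a fraction $\nu<1$ of the train
images at level $(d,D)$, then}
\[
\MSE(h)\le C\sigma^2D+C\nu+\Big(\frac{\Lambda^{CD}}{N}\Big)^{\min\{1,4/d\}} .
\]

The exponent depends only on the DOF level $d$. When $\nu=0$ and $D=2d$, we have
$D\min\{1,4/d\}\le8$, and the bound becomes
\begin{equation}\label{eq:main}
\MSE(h)\le C\sigma^2d+(2d\log N)^{C}\,N^{-\min\{1,4/d\}} .
\end{equation}

\subsection{Optimality of the exponent}

Let $\mathcal P_d$ be the class of distributions on the unit ball for which some stable denoiser
has risk at most $\sigma^2(d+\frac12)$ at every point of the support. For $P\in\mathcal P_d$, stable
denoisers with all train risks at most $\sigma^2(d+\frac12)$ exist, and all of them obey
\eqref{eq:main}. The next result applies to every method that maps a train set to a denoiser,
stable or not.

\medskip\noindent\textbf{Theorem 3.}~\textit{Let $n\ge d+\sigma^{-2}$. For every learning method
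there is a $P\in\mathcal P_d$ on which its output $\hat h$ satisfies}
\[
\EE\,\MSE(\hat h)\ge\frac{c}{d^2\log(40d)}\,N^{-\min\{1,4/d\}} .
\]

Some condition on $n$ is needed, since the identity map has risk $n\sigma^2$. Until the error reaches
the floor $C\sigma^2d$, the two bounds agree up to a factor polynomial in $d$ and $\log N$.

\section{Implications for Trained Networks}

We report no new experiments. The results bear on three questions suggested by those of
\cite{mardani}.

\medskip\noindent\textit{Q1.~Does weight sharing change the learning curve?}

It does not change the worst-case exponent on $\mathcal P_d$. A stable network that fits the train set obeys
\eqref{eq:main} however many weights it has, and by Theorem 3 no architecture has a better exponent. Sharing
can still help on particular distributions or at small $N$, which is where \cite{mardani} found
a gain.

\medskip\noindent\textit{Q2.~Why should DOF grow with the train sample size?}

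Suppose a stable network fits all train images at level $(d,2d)$, with $d\ge4$, and its test risk exceeds
twice the first term of \eqref{eq:main}. On the event of Theorem 2, rearranging gives
\[
d\ \ge\ \frac{4\log N}{\log\big(2(2d\log N)^C/\MSE(h)\big)} .
\]
So while the test risk stays at a fixed level above the floor, $\DOF_2$ or $R/\sigma^2$ must
reach order $\log N/\log\log N$ at some train image. A stable network cannot memorize more images
without raising one of these two quantities.

\medskip\noindent\textit{Q3.~Can stability be relaxed to a Lipschitz constant $\kappa>1$?}

It cannot. Let $P$ be uniform on the coordinate vectors of $\RR^{2N}$, and put
$\lambda=(1-1/\kappa)/2$. Let $h$ apply $t\mapsto\min\{1,\kappa(t-\lambda)_+\}$ to the coordinates that occur in
the train set, and set all others to zero. This map is $\kappa$-Lipschitz. The scalar function equals $0$ for $t\le\lambda$
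and $1$ for $t\ge1-\lambda$, so each train risk is at most $Ne^{-\lambda^2/(2\sigma^2)}$. For any $N$ and small enough
$\sigma$, the map therefore fits every train image at level $(1,1)$. Yet $\MSE(h)\ge\frac12$, because
at least half of the images are unseen.

\section{Conclusions}

For stable denoisers, the DOF at the train images determines the worst-case exponent of the learning curve.
The reason is geometric: a stable network can denoise well only on a set that is flat to second
order and whose dimension is at most its DOF.

The results have limits. The constants are large, and \eqref{eq:main} is informative only when $N$ is
at least exponential in $d$. Theorem 3 shows that such sample sizes are needed for high accuracy in the worst case. The networks
trained in \cite{mardani} were not constrained to be stable, so the theorems do not predict their
curves numerically. It remains open to remove the logarithms, and to bound the error in the null space
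of a general sensing matrix.

\section{Appendix}

\subsection{Proof of Lemma 1}

Put $e(z)=(h(x+\sigma z)-x)/\sigma$. Stein's identity gives $J_x=\EE[e(Z)Z^\top]$. The coordinates of $Z$
are orthonormal in $L^2$, so Bessel's inequality gives $\|J_x\|_F^2\le\EE\|e(Z)\|^2=R(x)/\sigma^2$. This
holds for every Lipschitz $h$. If $h$ is firmly nonexpansive, its Jacobian satisfies
$\|\nabla h\,u\|^2\le\ip{u}{\nabla h\,u}$ almost everywhere. By Jensen's inequality so does $J_x$. Sum over an
orthonormal basis. \hfill$\square$

\subsection{Proof of Lemma 2}

Write $u=x-x'$, $b=b(x,x')$ and $G_x=m_x+g_x$. Expanding the square in
$\|h(y)-h(y')\|^2\le\|y-y'\|^2$ at $y=x+\sigma z$ and $y'=x'+\sigma z'$ gives
\begin{equation}\label{eq:coco}
\ip{u+\sigma(z-z')}{G_x(z)-G_{x'}(z')}\ge\frac\sigma2\|G_x(z)-G_{x'}(z')\|^2 .
\end{equation}

(i) Take $z=z'=Z$ and average. The left side becomes $b$. Since $G_x(Z)-Z$ has $L^2$ norm
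$\sqrt{R(x)}/\sigma$, the claim follows from the triangle inequality in $L^2$.

(ii) Completing the square in \eqref{eq:coco} gives
\[
-\ip{u}{G_x(z)}/\sigma\le-\ip{u}{G_{x'}(z')}/\sigma+\tfrac12\|z-z'\|^2\qquad\text{for all }z,z'.
\]
The dual form of Talagrand's transport inequality \cite{talagrand,bobkov} states that, for Lipschitz $f$,
\[
\EE\exp\Big(\inf_{z'}\big\{f(z')+\tfrac12\|Z-z'\|^2\big\}\Big)\le\exp\big(\EE f(Z)\big).
\]
With $f=-\ip{u}{G_{x'}}/\sigma$ this yields $\EE\exp(-\ip{u}{G_x(Z)-m_{x'}}/\sigma)\le1$, which is the first
claim. Using $t_+\le e^t$ we get $\EE(-\xi)_+\le b+\sigma$. As $\xi$ has mean zero,
$\EE|\xi|\le2(b+\sigma)$.

(iii) The map $g_x$ is $2$-Lipschitz, so the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poinc}
\EE\ip{w}{g_x(Z)}^2\le4\|w\|^2\qquad\text{for all }w\in\RR^n .
\end{equation}
In particular $\EE\xi^2\le16$. By Stein's identity, $\EE[\xi Z]=(I-J_x^\top)u$. We bound this vector by
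truncation, as in the level-one inequality \cite{odonnell}. For a unit vector $\theta$, put
$\zeta=\ip\theta Z$. Cauchy--Schwarz gives
$\EE[\zeta^2\mathbf 1_{|\zeta|>\lambda}]\le\sqrt6\,e^{-\lambda^2/4}$, and so
\[
\EE[\xi\zeta]\le\lambda\,\EE|\xi|+8e^{-\lambda^2/8}.
\]
Taking $\lambda=\sqrt{8\log N}$ and using (ii),
\[
\|(I-J_x^\top)u\|\le8\sqrt{\log N}\,(b+\sigma+1/N).
\]
Let $T_x$ be spanned by the right singular vectors of $I-J_x^\top$ whose singular values are smaller than
$\beta=1/(4d+4)$. Each such vector $\theta$ has $\|J_x^\top\theta\|^2>1-2\beta$. If there were $d+1$ of them, we
would have $\|J_x\|_F^2>(d+1)(1-2\beta)=d+\frac12$. Hence $\dim T_x\le d$. Finally
$\dist(u,T_x)\le\|(I-J_x^\top)u\|/\beta$, and $1/\beta\le8d$. \hfill$\square$

\subsection{Proof of Lemma 3}

The non-Gaussian part of each term of \eqref{eq:V} can be viewed as a shift of the next term. Indeed,
\[
V=\sum_{j=0}^q2^{-j}(Z_j+\theta_j),\qquad\theta_0=a,\quad\theta_j=2\big(g_x(Z_{j-1})-Z_{j-1}\big).
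\]
Each $\theta_j$ depends only on earlier variables, so $(z_j)\mapsto(z_j+\theta_j)$ is a bijection that preserves
Lebesgue measure. Changing variables,
\[
\mu_q(A)=\EE\big[\mathbf 1_{\{V\in A\}}\,e^{-U-H/2}\big],\qquad
U=\sum_j\ip{\theta_j}{Z_j},\quad H=\sum_j\|\theta_j\|^2 .
\]
Put $Q=\|a\|^2+4qD$. The variable $H$ is independent of $\mathcal B$, and $\EE H\le Q$ by \eqref{eq:bv}. Given
$\mathcal B$, the $Z_j$ remain independent and centered, with covariances at most $I$. The terms of $U$ are
therefore orthogonal, and $\EE[U^2\mid\mathcal B]\le Q$.

By Markov's inequality, each of the events $H>8Q$ and $|U|>\sqrt{8Q}$ has conditional probability at most
$\frac18$. So with conditional probability at least $\frac14$ we have $V\in A$ and
$U+H/2\le\sqrt{8Q}+4Q\le5Q+2$. \hfill$\square$

\subsection{Proof of Lemma 4}

We first record a consequence of Lemma 2(ii). Fix $x$ and at most $e^\ell/8$ other images $x'$. With
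probability at least $\frac78$, all of them satisfy
\begin{equation}\label{eq:res}
\sum_{j=0}^{q-1}2^{-j}\ip{x-x'}{g_x(Z_j)}\ge-2b(x,x')-2\sigma\ell .
\end{equation}
To see this, put $\tau=\sum_{j<q}2^{-j}<2$ and $\xi_j=\ip{x-x'}{g_x(Z_j)}$. By convexity of the exponential,
\[
\EE\exp\Big(-\frac1{\tau\sigma}\sum_{j<q}2^{-j}\big(\xi_j+b(x,x')\big)\Big)\le1 .
\]
Markov's inequality and $b\ge0$ show that \eqref{eq:res} fails for a given $x'$ with probability at most $e^{-\ell}$.

Now take $\ell=\log(16N)$. Let $q$ be the least integer with $2^q>4+12L\sqrt{2\ell}$, so that $q\le C\log\Lambda$.
Call a pair \emph{far} if $\rho(x,x')\ge\delta$. For $x\in S$ define
\[
a_x=5m_x+x+p_x,\qquad
A_x=\Big\{v:\ \Big\langle x-x',\,v-\frac{a_x+a_{x'}}2\Big\rangle>0\ \text{ for all }x'\in S\text{ far from }x\Big\}.
\]
Then $\|a_x\|\le7\sqrt D$, and $A_x\cap A_{x'}=\emptyset$ for every far pair.

Fix $x$. Let $V$ be given by \eqref{eq:V} with $a=a_x$, let $\Pi$ project onto $T_x$, and let
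$s=\min\{\delta,1\}^{1/2}$. For $x'$ far from $x$ write $u=x-x'$, and write $b,\rho$ for the values at this
pair. Each of $b$, $\|u\|^2$, $\delta$, $\sigma$ and $1/N$ is at most $\rho$. Condition on $\mathcal B$ and split
$\ip{u}{V-(a_x+a_{x'})/2}$ into three parts.
\begin{itemize}
\item The deterministic part is $\frac12\ip{u}{a_x-a_{x'}}=2b+\rho/2$.
\item By \eqref{eq:res}, with probability at least $\frac78$ the residual part is at least
$-2b-2\sigma\ell\ge-2b-\rho/4$ for all far $x'$.
\item The Gaussian part is $2^{-q}\ip{u}{Z_q}$. On $\mathcal B$ we have
$|\ip{u}{\Pi Z_q}|\le\|u\|\sqrt\delta\le\rho$. The vector $(I-\Pi)Z_q$ is independent of $\mathcal B$, and
$\|(I-\Pi)u\|\le3L\rho$ by Lemma 2(iii). So with probability at least $\frac78$, for all far $x'$ this part is at
least $-2^{-q}(1+3L\sqrt{2\ell})\rho>-\rho/4$.
\end{itemize}
Hence $\PP(V\in A_x\mid\mathcal B)\ge\frac34$. Also $\PP(\mathcal B)\ge(s/(3\sqrt d))^d$, because $\mathcal B$ holds when
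each coordinate of $Z_q$ in an orthonormal basis of $T_x$ is at most $s/\sqrt d$ in absolute value. Lemma 3 gives
\[
\mu_q(A_x)\ge\pi:=\Lambda^{-CD}\min\{\delta,1\}^{d/2}\qquad\text{for all }x\in S .
\]
Draw $\lceil\pi^{-1}\log(4N)\rceil$ independent points from $\mu_q$. A given $A_x$ contains none of them with
probability at most $1/(4N)$, so for some draw every $A_x$ contains one. Assign each $x$ to such a point. Two
images assigned to the same point are not far. \hfill$\square$

\subsection{Proof of Theorem 1}

Here $N$ is an auxiliary integer. Take $p_x=0$ and $N=\lceil(2D/\delta)^{C'D}\rceil$, where $C'$ is a large absolute
constant. Let $C_1$ be the constant of Lemma 4. Since $\log N\le2C'D\log(2D/\delta)$, we have
$\Lambda\le C'(2D/\delta)^3$. For large $C'$ it follows that
\[
\Lambda^{C_1D}\delta^{-d/2}\le(2D/\delta)^{(C_1(3+\log_2C')+1)D}<N .
\]
With $C'$ fixed, we also have $\Lambda\le\Lambda_\delta^C$, and the hypothesis on $\delta$ implies that of Lemma 4.

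Consider a subset of $\mathcal M$ in which all distinct pairs have $\rho\ge\delta$. By Lemma 4 it cannot contain $N$ points. By
the same lemma it then has at most $\Lambda^{C_1D}\delta^{-d/2}$ points. Let $\mathcal C$ be a maximal such subset. Every
$x'\in\mathcal M$ has some $x\in\mathcal C$ with $\rho(x,x')<\delta$. Then $\|x'-x\|<\sqrt\delta$, and
$\dist(x'-x,T_x)\le3L\delta\le\Lambda_\delta^C\delta$ by Lemma 2(iii). Projecting $x'-x$ onto $T_x$ gives the
required point of the disc. \hfill$\square$

\subsection{Proof of Lemma 5}

We cut $S$ into flat groups, make the tangential coordinates negligible, and count the normal coordinates. We
take $C_0=2\cdot10^6$.

\medskip\noindent\textbf{Step 1: flat groups.}~Apply Lemma 4 with $\delta=8\epsilon\log(16N)$. It gives at most
$\Lambda^{CD}\epsilon^{-d/2}$ groups. It suffices to show that each group $S_1$ has at most $\Lambda^{CD}$ points.

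Fix $x_*\in S_1$. For $x\in S_1$ write $x-x_*=t_x+w_x$, with $t_x\in T_{x_*}$ and $w_x\perp T_{x_*}$. By Lemma 2(iii),
\[
\|w_x\|\le K:=3L\delta,\qquad\text{where }\ \sigma\le\delta\le K\le\Lambda^C\epsilon .
\]

\noindent\textbf{Step 2: tangential coordinates.}~Define two matrices indexed by $S_1$,
\[
M(x,x')=\ip{t_x-t_{x'}}{m_x-m_{x'}},\qquad M'(x,x')=\ip{t_x-t_{x'}}{p_x-p_{x'}} .
\]
Both have zero diagonal. Expanding the inner products shows that each has rank at most $2d+2$. Since
$M(x,x')=b(x,x')-\ip{w_x-w_{x'}}{m_x-m_{x'}}$, its entries are at most $\delta+4K\sqrt D\le5K\sqrt D$ in absolute
value. In the same way those of $M'$ are at most $5K$. Moreover, for $x,x''\in S_1$ we have
$t_{x''}=(x''-x)+(x-x_*)-w_{x''}$. Lemma 2(ii) and \eqref{eq:poinc} then give
\begin{equation}\label{eq:tan}
\EE|\ip{t_{x''}}{g_x(Z)}|\le4(\delta+\sigma)+2K\le10K .
\end{equation}

The vectors $v_x=(t_x,M(x,\cdot),M'(x,\cdot))$ span a space of dimension $k\le9d$. Choose among them a basis of
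maximal volume. By Cramer's rule, every $v_x$ has coordinates in $[-1,1]$ in this basis. Put
$H=\lceil900\,dK\sqrt D/\epsilon\rceil$ and cut $[-1,1]^k$ into cubes of side $1/H$. This splits $S_1$ into at most
$(2H)^{9d}\le\Lambda^{CD}$ parts.

Let $S_2$ be one part. For $x,x'\in S_2$, the difference $v_x-v_{x'}$ is a combination of the $k$ basis vectors with
coefficients at most $1/H$ in absolute value. Using $M(x,x')=M(x,x')-M(x',x')$, the same identity for $M'$, and
\eqref{eq:tan}, we obtain
\begin{equation}\label{eq:small}
|M(x,x')|\le\frac\epsilon{10},\qquad|M'(x,x')|\le\frac\epsilon{10},\qquad
\EE\max_{x'\in S_2}|\ip{t_x-t_{x'}}{g_x(Z)}|\le\frac\epsilon{10}.
\end{equation}
For distinct $x,x'\in S_2$ the second bound gives $\ip{w_x-w_{x'}}{p_x-p_{x'}}\ge0.9\epsilon$, and hence
\begin{equation}\label{eq:sep}
\|w_x-w_{x'}\|\ge\epsilon/3 .
\end{equation}

\noindent\textbf{Step 3: normal coordinates.}~Put $N_0=\lceil e^{10^6D}\rceil$. We claim that no set $F\subset S_2$ of
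$N_0$ points has its vectors $w_x$ in a ball of some radius $r$ and at mutual distances at least $r/2$.

Suppose $F$ is such a set, and let $\bar w$ be the center of the ball. Put $\ell=\log(8N_0)$, so that
$10^6D\le\ell\le2\cdot10^6D$. For $x\in F$ define
\[
a_x=4m_x+\frac{\sqrt\ell}{10r}(w_x-\bar w),\qquad
A_x=\Big\{v:\ \Big\langle w_x-w_{x'},\,v-\frac{a_x+a_{x'}}2\Big\rangle>0\ \text{ for all }x'\in F\setminus\{x\}\Big\}.
\]
These sets are pairwise disjoint. Fix $x$, and let $V$ be given by \eqref{eq:V} with $a=a_x$ and $q=8$. Write
$w=w_x-w_{x'}$ and $b=b(x,x')$, and split $\ip{w}{V-(a_x+a_{x'})/2}$ as before.
\begin{itemize}
\item By \eqref{eq:small} and $\|w\|\ge r/2$, the deterministic part is at least $2b-\epsilon/5+\sqrt\ell\,\|w\|/40$.
\item We have $w=(x-x')-(t_x-t_{x'})$. Apply \eqref{eq:res} to the first term, and Markov's inequality with
\eqref{eq:small} to the second. With probability at least $\frac34$, the residual part is at least
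$-2b-2\sigma\ell-1.6\epsilon$ for all $x'$.
\item With probability at least $\frac78$, the Gaussian part is at least
$-2^{-8}\sqrt{2\ell}\,\|w\|\ge-\sqrt\ell\,\|w\|/180$ for all $x'$.
\end{itemize}
Recall that $\sigma\le\epsilon/(C_0\sqrt D)$, and that $\epsilon\le3\|w\|$ by \eqref{eq:sep}. On these events the sum is at least
\[
\|w\|\Big(\frac{\sqrt\ell}{40}-\frac{\sqrt\ell}{180}-\frac{6\ell}{C_0\sqrt D}-5.4\Big)
\ge\|w\|\big(0.015\sqrt\ell-5.4\big)>0 .
\]
Thus $\PP(V\in A_x)\ge\frac58$. Since $\|a_x\|^2\le32D+\ell/50$, Lemma 3 with $\Pi=0$ gives
\[
1\ge\sum_{x\in F}\mu_8(A_x)\ge\frac{e^\ell}{32}\exp\big(-320D-\ell/10-2\big).
\]
This is false for $\ell\ge10^6D$, and the claim follows.

By the claim, the vectors $w_x$, $x\in S_2$, that lie in a ball of radius $r$ are covered by fewer than $N_0$ balls of
radius $r/2$. Start from radius $K$ and repeat this $\lceil\log_2(7K/\epsilon)\rceil\le C\log\Lambda$ times. By \eqref{eq:sep}, each
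final ball contains at most one vector. Hence $|S_2|\le N_0^{C\log\Lambda}\le\Lambda^{CD}$, and so
$|S_1|\le\Lambda^{CD}$. \hfill$\square$

\subsection{Proof of Theorem 2}

Put $\gamma=\min\{1,4/d\}$ and note that $\gamma D\ge1$. The function $\sqrt R$ is $2$-Lipschitz. As $\nu<1$, the network
fits some image, so
\begin{equation}\label{eq:crude}
\sqrt{R(x)}\le\sigma\sqrt D+4\qquad\text{on the unit ball.}
\end{equation}
If $D>N$, then $(\Lambda^{CD}/N)^\gamma\ge2^{C-1}$, and \eqref{eq:crude} proves the theorem. So fix $d\le D\le N$. Put
$\Delta_0=32\max\{C_0\sigma\sqrt D,1/N\}$ and consider the levels $\Delta=2^i\Delta_0<8$, $i\ge0$. There are at most $\log_2N$ of
them. By \eqref{eq:crude}, every image with $\sqrt{R(x)}>\Delta_0$ has $\Delta<\sqrt{R(x)}\le2\Delta$ for one of these levels.

Fix a level. Each stable $h$ defines a partial labeling of the unit ball. The label is $0$ where $h$ fits, it is $1$ where
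$\Delta<\sqrt R\le2\Delta$, and it is undefined elsewhere. A finite set is \emph{shattered} if every binary pattern on it is
realized by one of these labelings.

\medskip\noindent\textbf{Step 1: shattered sets are small.}~Let $S$ be shattered, with $|S|\le2N$. For each $A\subset S$ choose a
stable $h_A$ with label $1$ on $A$ and $0$ on $S\setminus A$. Let $m^A_x$ be its mean residual, and put
\[
p_x=\frac{\sigma}{2\Delta}\,2^{-|S|}\sum_{A\subset S}m_x^A .
\]
Then $\|p_x\|\le1$ by \eqref{eq:bv}. Fix distinct $x,x'\in S$. By Lemma 2(i), the number $\sigma\ip{x-x'}{m^A_x-m^A_{x'}}$ is always
nonnegative. When $A$ contains exactly one of $x,x'$, it is at least $\frac12(\Delta-\sigma\sqrt D)^2\ge\Delta^2/8$. This is the case for
half of the sets $A$, so $\ip{x-x'}{p_x-p_{x'}}\ge\Delta/32$. The network $h_\emptyset$ fits all of $S$. Lemma 5 gives
\[
|S|\le v:=\Lambda^{CD}(\Delta/32)^{-d/2}.
\]

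\noindent\textbf{Step 2: few patterns suffice.}~On any set of at most $2N$ images there is a list of at most
$(2N+1)^{v\log_2(2N+1)}$ binary patterns such that every labeling agrees, wherever it is defined, with a pattern in the list.
This is the quasi-polynomial Sauer lemma of \cite{alon}, and we recall its proof.

For a class $\mathcal H$ of labelings of the set, let $s(\mathcal H)$ count the subsets it shatters. Let $\mathcal H_0$ and $\mathcal H_1$ be
the subclasses with label $0$ and $1$ at a given point. Then $s(\mathcal H)\ge s(\mathcal H_0)+s(\mathcal H_1)$, since a set shattered by both
remains shattered by $\mathcal H$ after that point is added. Given a labeling, visit the points in a fixed order, starting with the full
class. At each point guess the label whose subclass has the larger $s$, with ties resolved as $0$. If the labeling has the opposite label,
correct the guess and pass to that subclass. Otherwise keep the guess and the class. Each correction at least halves $s$, which starts at most at
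$(2N+1)^v$ and never falls below one. So there are at most $v\log_2(2N+1)$ corrections, and their positions determine the pattern.

\medskip\noindent\textbf{Step 3: double sampling \cite{vapnik}.}~Let $\pi\ge8/N$. Let $\mathcal E$ be the event that, for some stable $h$ with
unfitted train fraction $\nu$, the set labeled $1$ has $P$-measure greater than $8\nu+\pi$. (Stable maps form a Polish space under locally
uniform convergence, so the events used here are analytic and hence measurable.) Draw a second independent sample of size $N$. Given a train set in
$\mathcal E$, Chebyshev's inequality shows that with probability at least $\frac12$ this $h$ labels at least $4\nu N+\pi N/2$ of the new images with $1$.

In that case consider a pattern, from the list for the pooled sample, that agrees with $h$. It has $B\le\nu N$ ones on the train set and
$B'\ge4B+\pi N/2$ ones on the second sample. Condition on the $N$ unordered pairs formed by the $i$-th images of the two samples. The orders within the pairs are
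independent and uniform. For a fixed pattern the total $B+B'$ is then fixed, and we need both $B+B'\ge\pi N/2$ and $B'-B\ge\frac35(B+B')$. The difference $B'-B$ is a sum of at most $B+B'$
independent signs. By Hoeffding's inequality the probability is at most $e^{-0.09\pi N}$. Therefore
\[
\PP(\mathcal E)\le2\,(2N+1)^{v\log_2(2N+1)}\,e^{-0.09\pi N}\le N^{-4}\qquad\text{for }\pi=Cv\log^2N/N .
\]

\noindent\textbf{Step 4: summation.}~Take a union bound over $d$, $D$ and the levels. With probability at least $1-1/N$, every $h$ as in the theorem satisfies, at every level,
\[
P\big(\Delta<\sqrt R\le2\Delta\big)\le8\nu+\min\{1,\theta\Delta^{-d/2}\},\qquad\theta=\Lambda^{CD}/N .
\]
We have $\min\{1,t\}\le t^\gamma$, $\Delta<8$ and $0\le2-\gamma d/2\le2$. Hence
\[
\MSE(h)\le\Delta_0^2+\sum_\Delta4\Delta^2\big(8\nu+\theta^\gamma\Delta^{-\gamma d/2}\big)
\le C\sigma^2D+CN^{-2}+C\nu+256\,\theta^\gamma\log_2N .
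\]
Since $\gamma D\ge1$, enlarging the constant in $\theta$ absorbs both $CN^{-2}$ and the factor $256\log_2N$. \hfill$\square$

\subsection{Proof of Theorem 3}

Write $\RR^n=\RR^d\times\RR^{n'}$, so that $n'\ge\sigma^{-2}$. A \emph{random sign vector} is uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. Let
$\zeta$ be a scalar standard Gaussian. Suppose $\omega$ is a random sign vector and $\delta\le1$. Then every estimate of $\delta\omega$ from its
observation in noise of level $\sigma$ has mean squared error at least $\delta^2\,\PP(\zeta>1)$. Indeed, each coordinate has size at most $\sigma$, so its
sign is mistaken with probability at least $\PP(\zeta>1)$. We draw $P$ at random from $\mathcal P_d$ and bound the average risk from below.

\medskip\noindent\textbf{The case $d\le4$.}~Let $P$ put mass $1/(2N)$ on $(0,\omega)$ and the rest on the origin. Projection onto the line through these
points has risk $\sigma^2$ at both, so $P\in\mathcal P_d$. With probability at least $\frac12$ the train set does not contain $(0,\omega)$. The average risk is
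therefore at least $\PP(\zeta>1)/(4N)$.

\medskip\noindent\textbf{The case $d>4$.}~Put
\[
k=\lceil(2N)^{1/d}\rceil\le4N^{1/d},\qquad s=\frac1{k\sqrt d},\qquad\lambda=\sqrt{2\log(40d)},\qquad\delta=\frac{s^2}{4\lambda}.
\]
Let $t_1,\ldots,t_{k^d}$ be the cubic grid in $\RR^d$ with spacing $s$ and $k$ points per axis, centered at the origin. Then $\|t_j\|\le\frac12$. Let $P$ be
uniform on the points $u_j=(t_j,\delta\omega_j)$, where the $\omega_j$ are independent random sign vectors. A test point is absent from the train set with probability at
least $\frac12$. In that case the train set says nothing about its $\omega_j$, even when $j$ is revealed. So the average risk is at least
\[
\tfrac12\,\PP(\zeta>1)\,\delta^2\ge\frac{c\,N^{-4/d}}{d^2\log(40d)} .
\]

It remains to show that $P\in\mathcal P_d$ for every choice of signs. Let $\varphi$ be the supremum of all affine functions that are at most $\sigma\|t_j\|^2/2$ at
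every $u_j$. Its proximal map $h$ is stable. Define
\[
\mathcal W_j=\big\{w\in\RR^{n'}:\ \delta\ip{w}{\omega_i-\omega_j}\le\tfrac12\|t_i-t_j\|^2\ \text{ for all }i\big\}.
\]
For $w\in\mathcal W_j$, the affine function with slope $\sigma(t_j,w)$ and value $\sigma\|t_j\|^2/2$ at $u_j$ is one of those in the supremum. So $\sigma(t_j,w)$ is a
subgradient of $\varphi$ at $u_j$, which means that $h(u_j+\sigma(t_j,w))=u_j$. By stability, with $Z'$ standard Gaussian in $\RR^{n'}$,
\[
R(u_j)/\sigma^2\le d+\|t_j\|^2+\EE\,\dist^2(Z',\mathcal W_j).
\]
If $t_i-t_j=sz$ with $z\in\mathbb Z^d\setminus\{0\}$, then $Z'$ violates the $i$-th constraint with probability at most
$e^{-\lambda^2\|z\|^4/2}\le(40d)^{-\|z\|^2}$. Summing over $z$,
\[
\PP(Z'\notin\mathcal W_j)\le\Big(1+\frac2{39d}\Big)^d-1<\PP(\zeta>1).
\]
The Gaussian isoperimetric inequality \cite{borell} now gives $\PP(\dist(Z',\mathcal W_j)>t)\le\PP(\zeta>1+t)$ for all $t\ge0$. Hence
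$\EE\,\dist^2(Z',\mathcal W_j)\le\EE(\zeta-1)_+^2<0.08$, and $R(u_j)\le\sigma^2(d+\frac12)$. \hfill$\square$

\end{document}
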